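# Manifold representations for functional data under sparse and dense designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random functions on an unknown isometric manifold of dimension $d$, we estimate the coordinate map, the manifold mean and the manifold modes of variation from $m$ noisy measurements on each of $n$ curves. The convergence theorem of Chen and Müller requires $m\gg n^{1/3}$ and takes the accuracy of ISOMAP as an assumption. We remove both requirements. If $k$ unknown time points separate the curves of the manifold, then $k+1$ measurements per curve suffice, even with an unknown error distribution, and $k$ do not. We obtain rates for every $m\ge k+1$ and show that they are minimax for the manifold mean up to logarithmic factors. For $d\ge2$ and smoothness $s$, the exact rate is $(\log\log n/\log n)^s$ when $m$ is bounded, and $(m\log n)^{-s/2}$ when $m$ lies between $\log n$ and a power of $n$.

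## 1. Introduction

Curves that differ by shifts, time warping or a few other nonlinear effects often lie on a low-dimensional manifold in $L^2$. Chen and Müller [6] proposed to describe such samples by a coordinate map $\psi^{-1}$, a manifold mean and manifold modes of variation. They smooth the curves, apply ISOMAP [17] and average locally in the resulting coordinates. Their main theorem states that, at a fixed $\theta$,

$$\|\hat\psi^{-1}(\theta)-\psi^{-1}(\theta)\|=O_p\big(h^2+(nh^d)^{-1/2}+v_n/h+R_K(\theta)+K^{\alpha_2+1/2}r_n\big).\tag{1.1}$$

Here $h$ is a bandwidth, and the last two terms are the errors of a $K$-term principal component fit. The ISOMAP error $v_n$ is assumed to be small and is not bounded. Their design conditions imply $r_n\gtrsim m^{-1/2}+n^{-1/4}$ and $m\gg n^{1/3}$, where $m$ is the number of measurements per curve.

Later work treats parts of this problem. For points observed without error, see [3] for optimal isometric embedding, [1] for geodesic distances on smoother manifolds, [4] for functional data and [13] for the computation of Fréchet means. Lin and Yao [12] estimate tangent spaces and regression functions when $m$ grows polynomially, and Tan, Zang and Yin [16] estimate geodesic distances from noisy curves. For vectors observed in full with additive noise, support estimation has logarithmic rates [5, 7]. In particular, [5] obtains $1/\log n$, up to powers of $\log\log n$, for compact supports and unknown noise. We know of no consistency result for manifold representations with bounded $m$, although this is a standard setting for linear methods [20].

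Our goal is to determine how many measurements per curve are needed and what accuracy they permit. Two difficulties arise. A sparsely observed curve cannot be reconstructed, so the distances that ISOMAP needs are unavailable. Moreover, different manifolds can produce the same distribution at every set of $m$ times. We therefore estimate expectations of localized polynomials of the curve, which requires no individual reconstruction. This gives a uniform error bound with no assumed term. In the dense setting of [6], it improves on (1.1) by a power of $n$.

Several ingredients are borrowed: local polynomial patches [2], unbiased estimation of approximating polynomials [11], deconvolution from repeated measurements [10], median selection [8] and John's rigidity argument [9]. The lower bounds use oscillating pairs of manifolds in the spirit of [7], and spirals of the kind introduced by Nash [14].

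Section 2 describes the model and Section 3 the estimators. The asymptotic results are in Section 4, and the manifolds that show their sharpness are in Section 5. Assumptions are listed in the Appendix, and proofs are given in the Supplement that follows it.

## 2. Isometric manifolds in function space

### 2.1. Preliminaries

Let $\mathbb B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2[0,1]$ and operator norms.

The random function is $X=\varphi(\vartheta)$. The map $\varphi:\mathbb B_2\to L^2[0,1]$ is an unknown isometric coordinate map, and $\vartheta$ has an unknown density $f$ on an unknown convex set $\Theta\subset\mathbb B_1$. The manifold is $\mathcal M=\varphi(\Theta)$, with representation map $\psi=\varphi^{-1}$. For independent copies $X_i$ of $X$, we observe uniformly distributed times $T_{ij}$ and

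$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\quad j\le m .$$

The map $\varphi$ has $s\ge2$ derivatives in $\theta$, and the curves have Hölder smoothness $\beta\ge1$ in $t$. We say that $t_1,\dots,t_k$ *resolve* $\varphi$ if

$$\Big(\sum_{l\le k}\{\varphi(\theta)(t_l)-\varphi(\theta')(t_l)\}^2\Big)^{1/2}\ge|\theta-\theta'|/B,\qquad\theta,\theta'\in\mathbb B_2.\tag{2.1}$$

These points are unknown and may depend on $\varphi$. The class $\mathcal P_k$ consists of the models satisfying (M1)–(M5) in the Appendix, where (M3) requires $k$ resolving points. Constants $c,C>0$ depend only on $(d,k,s,\beta,B)$, and $n$ is large.

**Proposition 1.** *An injective $\varphi$ satisfying (M1) and (M2) is resolved by finitely many points, for some $B$. If $\varphi(\theta)(t)$ is also real analytic on $U\times(0,1)$ for a neighborhood $U$ of $\mathbb B_2$, then $2d+1$ points suffice.*

The second statement adapts the dimension count of Sontag [15].

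### 2.2. Manifold mean and modes of variation

Let $\mu$ and $\Sigma$ be the mean and covariance of $\vartheta$, and let $(\lambda_j,\mathbf e_j)$ be the eigenpairs of $\Sigma$. As in [6], the manifold mean and modes are

$$\mu^{\mathcal M}=\varphi(\mu),\qquad X^{\mathcal M}_{j,\alpha}=\varphi(\mu+\alpha\lambda_j^{1/2}\mathbf e_j).$$

The coordinates are determined only up to a rigid motion of $\mathbb R^d$, which does not affect these targets.

## 3. Estimating the manifold representation

### 3.1. Coordinates and auxiliary parameters

We use a linear map $\Lambda:C[0,1]\to\mathbb R^q$. If $m<\log n$, it is evaluation at resolving points and $q=k$. If $m\ge\log n$, it is the vector of averages over $q$ equal intervals $I_1,\dots,I_q$ partitioning $[0,1]$, with $q$ a large constant.

**Proposition 2.** *Let $\varphi$ satisfy (M1) and (M3). For either choice of $\Lambda$, the map $F=\Lambda\circ\varphi$ satisfies $|F(\theta)-F(\theta')|\ge c|\theta-\theta'|$ on $\mathbb B_{3/2}$. There is a map $\Psi:\mathbb R^q\to\mathbb B_2$, with derivatives up to order $s$ bounded by $C$, such that $\Psi(F(\theta))=\theta$ on $\mathbb B_{5/4}$.*

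Put $\gamma=2s+d+s/\beta$ and

$$h_0=\max\Big\{\Big(\frac{\log n}{n}\Big)^{1/d},\Big(\frac{\log n}{nm}\Big)^{1/\gamma}\Big\},\qquad \ell=\log\Big(e+\frac1{mh_0^2}\Big),$$

$$\delta_{n,m}=\begin{cases}\log\log n/\log n,&m<\log n,\\ (m\ell)^{-1/2},&m\ge\log n,\end{cases}\qquad \rho_{n,m}=h_0^s+\delta_{n,m}^s .$$

Let $L$ be the largest odd integer below $1/\{C_1\max(h_0,\delta_{n,m})\}$, where $C_1$ is a large constant. The bandwidth is $h=1/L$, so that $h^s\asymp\rho_{n,m}$.

For odd $L$, the function $\kappa(x)=\sin(L\arcsin x)/(Lx)$ is a polynomial. Our kernel is the polynomial

$$w(z)=\prod_{l\le q}\kappa\big(z_l/(4B)\big)^{2N},\qquad N=d+2s .$$

Each procedure below selects a coordinate map $\tilde\varphi$, with associated $\tilde\Lambda$ and $\tilde\Psi$. It also gives estimates $\hat\mu$ and $\hat S$ of the first two moments of the coordinates. We set

$$\hat\psi=\tilde\Psi\circ\tilde\Lambda,\qquad\hat\Sigma=\hat S-\hat\mu\hat\mu^T,$$

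and let $\hat\varphi$ be $\tilde\varphi$ composed with the nearest-point map onto $\mathbb B_2$. The estimates $\hat\mu^{\mathcal M}$ and $\hat X^{\mathcal M}_{j,\alpha}$ are obtained by substitution.

Minimizers are taken up to an error $h^s/n$ from a countable dense subfamily, which ensures measurability. Undefined quantities are given arbitrary values.

### 3.2. Sparse designs

Suppose $k+1\le m<\log n$. Let $\mathbf T_i,\mathbf Y_i$ contain the first $p=k+1$ times and measurements of curve $i$. Divide $[0,1]^p$ into cubes of side $b=1/\lceil n^{1/(2p+2)}\rceil$, and let $Q_t$ be the cube containing $t$. For $u$ in a polydisc $\mathcal D\subset\mathbb C^p$ of small fixed radius about $0$, define

$$\hat H(u,t)=\frac1{nb^p}\sum_i1\{\mathbf T_i\in Q_t\}e^{u\cdot\mathbf Y_i},$$

$$\hat M(x)=\exp\int_0^x\frac{(\partial_{u_1}-\partial_{u_2})\hat H}{\hat H}\big((y,0,\dots,0),0\big)\,dy,\qquad \hat G(u,t)=\frac{\hat H(u,t)}{\prod_j\hat M(u_j)} .$$

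Here $\hat M$ estimates the moment generating function of the errors, and $\hat G$ estimates $G(u,t)=\mathrm E\exp\sum_ju_jX(t_j)$.

Choose $(\tilde\varphi,\tilde f)$ satisfying (M1)–(M4) whose function $\tilde G$ is closest to $\hat G$, uniformly on $\mathcal D\times[0,1]^p$. Let $\hat\mu,\hat S$ be the moments of $\tilde f$.

### 3.3. Denser designs

Suppose $m\ge\log n$. Put $Z_i=\Lambda X_i$ and $m_1=\lfloor m/2\rfloor$. Given $X_i$, the vectors

$$V_{ij}=qY_{ij}\,(1\{T_{ij}\in I_l\})_{l\le q},\qquad j\le m_1,$$

are independent with mean $Z_i$. For a polynomial $Q$ of degree at most $m_1$, let $U_i[Q]$ be the U-statistic for $Q(Z_i)$. It replaces each monomial $z_{l_1}\cdots z_{l_r}$ by the average of $V_{ij_1,l_1}\cdots V_{ij_r,l_r}$ over distinct $j_1,\dots,j_r$.

Let $\Pi$, with kernel $K$, be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on $J=\lceil h^{-s/\beta}\rceil$ equal intervals. The remaining measurements give

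$$W_i=(m-m_1)^{-1}\sum_{j>m_1}Y_{ij}K(\cdot,T_{ij}).$$

*Local patches.* Divide the first half of the curves into $\lceil C\log n\rceil$ blocks of size $n'\asymp n/\log n$. Consider all pairs $(z,I)$, where $z\in h\mathbb Z^q\cap[-B,B]^q$ and $I$ is a set of $d$ coordinates. Let $\pi(v)$ be the vector of monomials of degree less than $s$ in $v\in\mathbb R^d$. Regard $w_z=w(Z-z)$ and $\pi_z=\pi((Z-z)_I/h)$ as polynomials in $Z$. In each block compute

$$\hat A=\frac1{n'h^d}\sum_iU_i[w_z\pi_z\pi_z^T],\qquad \hat{\mathbf b}=\frac1{n'h^d}\sum_iU_i[w_z\pi_z]\,W_i .$$

Accept $(z,I)$ if $\lambda_{\min}(\hat A)\ge c_1$ in more than half of the blocks, where $c_1$ is a small constant. Among the block estimates $\hat A^{-1}\hat{\mathbf b}$, let $\hat{\mathbf a}$ be the center of the smallest ball that contains more than half of them. The patch of an accepted pair is $\{\pi(v)^T\hat{\mathbf a}:v\in[-1,1]^d\}\subset L^2$.

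*Global map.* Choose $\tilde\varphi$ satisfying (M1)–(M3) to minimize the largest distance from a patch point to $\tilde\varphi(\mathbb B_{5/4})$. Let $Q$ be a best uniform polynomial approximation of degree $L$ to $(\tilde\Psi,\tilde\Psi\tilde\Psi^T)$ on $[-2B,2B]^q$. Then $(\hat\mu,\hat S)$ is the average of $U_i[Q]$ over the second half of the curves.

## 4. Asymptotic properties

All $O_p$ statements are uniform over $\mathcal P_k$ and over $m\ge k+1$. We first record that closeness of two isometric manifolds carries over to their coordinates without loss of order.

**Proposition 3.** *Let $\varphi,\tilde\varphi$ satisfy (M1) and (M2), and let $\Theta$ be as in (M4). Suppose $g:\Theta\to\mathbb B_2$ has two derivatives bounded by $C$ and $\sup_\Theta\|\varphi-\tilde\varphi\circ g\|\le\eta$. Then $\sup_\Theta|g-R|\le C\eta$ for some rigid motion $R$.*

**Theorem 1.** *Assume (M1)–(M5) and $m\ge k+1$. There is a random rigid motion $R\theta=O\theta+a$ such that*

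$$\sup_{\theta\in\Theta}\|\hat\varphi(R\theta)-\varphi(\theta)\|+\sup_{x\in\mathcal M}|\hat\psi(x)-R\psi(x)|=O_p(\rho_{n,m}),$$

$$|\hat\mu-R\mu|+\|\hat\Sigma-O\Sigma O^T\|=O_p(\rho_{n,m}+n^{-1/2}).$$

**Corollary 1.** *Under these conditions, $\|\hat\mu^{\mathcal M}-\mu^{\mathcal M}\|=O_p(\rho_{n,m}+n^{-1/2})$. Suppose that $\lambda_j$ is separated from the other eigenvalues by a fixed amount. Then, for a suitable sign of $\hat{\mathbf e}_j$, the same rate holds for $\|\hat X^{\mathcal M}_{j,\alpha}-X^{\mathcal M}_{j,\alpha}\|$, uniformly over $\alpha$ with $\mu+\alpha\lambda_j^{1/2}\mathbf e_j\in\Theta$.*

By Proposition 1, $2d+2$ measurements per curve therefore suffice for analytic families.

To compare with (1.1), take $s=2$ and $\beta=1$, the smoothness used in [6]. Even if $v_n=0$, the bound (1.1) is at least of order

$$a_n=n^{-2/(d+4)}+m^{-1/2}+n^{-1/4}.$$

Up to a logarithmic factor, our bound is

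$$m^{-1}+(nm)^{-2/(d+6)}+n^{-2/d}+n^{-1/2}=O\big(a_n^{1+2/(d+6)}\big).$$

For the lower bound, put

$$\underline\delta_{n,m}=\begin{cases}\operatorname{arsinh}\big(\sqrt{\log n/m}\,\big)/\log n,&d\ge2,\\ 1/\max\{\sqrt{m\log n},\ \log n\log\log n\},&d=1.\end{cases}$$

**Theorem 2.** *Let $k\ge d$, let the errors be $N(0,\sigma^2)$ with known $\sigma>0$, and let $B\ge B_0(d,k,s,\beta,\sigma)$. There is $c>0$, which may also depend on $\sigma$, such that for large $n$, all $m$ and every estimator $\check\mu$,*

$$\sup_{\mathcal P_k}P\Big(\|\check\mu-\mu^{\mathcal M}\|\ge c\big\{\underline\delta_{n,m}^s+(nm)^{-s/\gamma}+n^{-s/d}+n^{-1/2}\big\}\Big)\ge c .$$

The manifold mean is the value at zero of the centered coordinate map and of each mode. The bound therefore applies to these as well.

**Theorem 3.** *Let $k\ge d$ and $B\ge B_0(d,k,s,\beta)$. There are two models in $\mathcal P_k$ with different manifold means under which $(X(t_1),\dots,X(t_k))$ has the same law for all $t_1,\dots,t_k$. Consistent estimation is thus impossible for $m\le k$, even without measurement errors.*

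Together, these results give the following minimax rates for the manifold mean. Here $\epsilon>0$ and $a<\min\{2/(\gamma-2),1/s\}$ are fixed.

| Measurements per curve | Rate | Sharpness |
|---|---|---|
| $m\le k$ | no consistency | exact threshold |
| $k+1\le m\le(\log n)^{1-\epsilon}$ | $(\log\log n/\log n)^s$ | exact if $d\ge2$ |
| $\log n\le m\le n^a$ | $(m\log n)^{-s/2}$ | exact if $d\ge2$ or $m\ge\log n(\log\log n)^2$ |
| any $m\ge\log n$ | $m^{-s/2}+(nm)^{-s/\gamma}+n^{-s/d}+n^{-1/2}$ | up to a power of $\log n$ |

In the remaining cases with $k+1\le m\le n^a$, the bounds differ by at most a factor $C(\log\log n)^{2s}$. The rate $n^{-1/2}$ is attained if $s>d/2$ and $m\ge n^{a'}$ with $a'>\max\{1/s,\gamma/(2s)-1\}$.

## 5. Examples

The lower bounds need manifolds that are exactly isometric, and we construct them here. Fix finitely many smooth orthonormal functions $u_l$ with disjoint supports in $[0,1/2]$, and identify a vector $y$ with $\sum_l y_lu_l$. Complex numbers and matrices count as real vectors. One measurement then sees at most one coordinate. Condition (M3) holds whenever $k$ or fewer of the coordinates form a bi-Lipschitz map.

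### 5.1. Manifolds with the same marginals

Let $r=k-d+1$. Take a smooth embedded unit-speed curve $\mathbf x:\mathbb R\to\mathbb R^r$ containing all segments $[-1,1]\times\{e\}$, $e\in\{0,1\}^{r-1}$. To obtain one, visit the segments in Gray code order, join them by U-turns at alternate ends, and prolong the two free ends as rays.

Let $a\not\equiv0$ be smooth, odd and supported in $(-1,1)$, with $|a|\le1/2$. Put $A(\tau)=(-1)^{\sum e_j}a(x)$ when $\mathbf x(\tau)=(x,e)$ lies on a segment, and $A(\tau)=0$ otherwise. Put $A_*=\frac12(1-A^2)^{1/2}$. For $y\in\mathbb R^{d-1}$ with coordinate sum $\bar y$, define

$$\Phi_\pm(\tau,y)=\big(\mathbf x(\tau),\ y,\ \pm A(\tau)e^{i\bar y},\ A_*(\tau)e^{2i\bar y}\big).\tag{5.1}$$

Since $A^2+4A_*^2=1$, both maps induce the metric

$$(1+A'^2+A_*'^2)\,d\tau^2+|dy|^2+d\bar y^2 .$$

An arc-length change of $\tau$ and a linear change of $y$ make them isometric. The first $k$ coordinates are bi-Lipschitz on compact sets.

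### 5.2. A local bend

Write $v=|\theta|^2\in[0,4]$. For any function $P(v)$,

$$|d(P\theta)|^2+|d(\theta\theta^T/10)|^2=(P^2+v/50)|d\theta|^2+(PP'+vP'^2+1/200)\,dv^2.\tag{5.2}$$

For $P^2=1-v/50$, the last coefficient equals $-S^2$, where $S^2=1/200-v/(10^4P^2)>0$.

Let $0\le\chi\le1$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $0<h\le1$ and a unit vector $\nu\in L^2$ supported in $[1/2,1]$, set

$$\zeta_1(v)+i\zeta_2(v)=-\int_v^4S(y)\exp\{ih^{s-2}\chi(y/h^2)\}\,dy,$$

$$\varphi_\nu(\theta)=\big(P\theta,\ \theta\theta^T/10,\ \zeta_1(v)\big)+\zeta_2(v)\,\nu.\tag{5.3}$$

As $\zeta_1'^2+\zeta_2'^2=S^2$, this map is isometric. The change caused by $\chi$ is supported in $\mathbb B_h$, and its $j$th derivatives in $\theta$ are $O(h^{s-j})$. Also $|\zeta_2(0)|\asymp h^s$. The first $d$ coordinates have a uniformly positive definite Jacobian, so they are bi-Lipschitz.

### 5.3. Fast oscillations

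Let $d\ge2$, and write $\theta'=(\theta_1,\theta_2)=\sqrt v(\cos\alpha,\sin\alpha)$. For a large integer $L$, put $A(v)=L^{-s}\chi(v)$, where now $\chi$ is smooth and supported in $(0,1/16)$, with $\chi(1/64)=1$. Define

$$\varphi_\pm(\theta)=\big(P\theta',\ \theta_3,\dots,\theta_d,\ \theta'\theta'^T/10,\ \zeta(v),\ \pm A(v)e^{iL\alpha}\big),\tag{5.4}$$

where $\zeta(0)=0$, $\zeta'>0$ and

$$P^2=1-\frac v{50}-\frac{L^2A^2}{v},\qquad \zeta'^2=-\Big(PP'+vP'^2+\frac1{200}+A'^2-\frac{L^2A^2}{4v^2}\Big).$$

Isometry follows from (5.2) and $d\alpha^2=|d\theta'|^2/v-dv^2/(4v^2)$. The terms containing $A$ in these two equations tend to zero with all their derivatives. Hence $P$ and $\zeta$ are well defined for large $L$, and (M1)–(M3) hold.

For $d=1$, let $K=2\log\log n$ and $L\ge K$. Define

$$\varphi_\pm(\theta)=\Big(\int_0^\theta(1-A'^2-L^2A^2)^{1/2},\ \pm A(\theta)e^{iL\theta}\Big),\qquad A(\theta)=L^{-s}e^{1-\cosh K\theta}.\tag{5.5}$$

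These curves have unit speed. Since $|A^{(j)}|\le CK^jL^{-s}$, they satisfy (M1)–(M3).

## 6. Discussion

The manifold representation of a population can be estimated even when no single curve can. Accordingly, the bound for $\hat\psi$ concerns the map evaluated at true curves. It does not assert that individual scores are recoverable when $m$ is bounded.

Our assumptions do not contain those of [6]. We need no ISOMAP condition, no eigenvalue conditions for the covariance operator and no smoothness of $f$. We do need isometry, a compact convex support, uniform bounds on $\varphi$ and random observation times, as well as exponential moments of the errors when $m<\log n$.

Our estimators also differ from those of [6]. They use the constants of the class and a minimization over it, and we make no claim of computational efficiency. Adaptation and the remaining logarithmic gaps are open.

## Appendix: Assumptions

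The integers $k\ge d\ge1$ and $s\ge2$ and the numbers $\beta\ge1$ and $B\ge1$ are fixed.

- **(M1)** The map $\varphi:\mathbb B_2\to C[0,1]$ is $s$ times continuously differentiable, and its derivatives of orders $0,\dots,s$ are bounded by $B$ in the supremum norm. Each curve $\varphi(\theta)$ has Lipschitz constant and Hölder norm of order $\beta$ at most $B$.
- **(M2)** $\langle\partial_i\varphi,\partial_j\varphi\rangle_{L^2}=1\{i=j\}$ on $\mathbb B_2$.
- **(M3)** Some $t_1,\dots,t_k$ satisfy (2.1).
- **(M4)** The density $f$ lies in $[1/B,B]$ on a closed convex set $\Theta\subset\mathbb B_1$ and vanishes elsewhere.
- **(M5)** The $T_{ij}$ are uniform on $[0,1]$. The $\varepsilon_{ij}$ are identically distributed, with $\mathrm E\varepsilon=0$ and $\mathrm Ee^{|\varepsilon|/B}\le2$. All curves, times and errors are independent.

For $m\ge\log n$, only the resulting bound on $\mathrm E\varepsilon^2$ is used.

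## Supplement: Proofs

### S.1. Elementary facts

**(F1)** Suppose a polynomial $Q$ of degree at most $j$ is bounded by one on $[-2R,2R]^q$. Bernstein's growth inequality, applied in each variable, gives $|Q(z+\zeta)|\le e^{Cj|\zeta|}$ for $z\in[-R,R]^q$ and $\zeta\in\mathbb C^q$. By Cauchy's estimate, the absolute values of its coefficients sum to at most $C^j$.

By Jackson's theorem, a function with $s$ bounded derivatives on $\mathbb R^q$ is within $Cj^{-s}$, on a fixed cube, of a polynomial of degree $j$. See [18] for both results.

**(F2)** The set $\Theta$ has volume at least $1/B$, so it contains a ball of radius $c$. By convexity, its intersection with any ball of radius $r\le1$ centered in $\Theta$ contains a ball of radius $cr$.

**(F3)** For $F$ as in Proposition 2 and any $z$, we have $P(|F(\vartheta)-z|\le r)\le Cr^d$. Put $\omega=1+|F(\vartheta)-z|/h$. Summing over dyadic shells gives

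$$\mathrm E\big[\omega^{-j}1\{\omega\ge R\}\big]\le Ch^dR^{d-j},\qquad j>d,\ R\ge1 .$$

**(F4)** The kernel $w$ is nonnegative and has degree at most $CL$. It satisfies $w(z)\ge c$ for $|z|_\infty\le2h$, and

$$|w(z+\zeta)|\le Ce^{CL|\zeta|}(1+|z|/h)^{-2N},\qquad z\in[-2B,2B]^q,\ \zeta\in\mathbb C^q .$$

Indeed, $\kappa(x)\ge2/\pi$ for $|x|\le1/L$. For $|x|\le1/2$, apply (F1) to the polynomial $\sin(L\arcsin x)$, and use the maximum principle where $|x+\zeta|\le1/L$. This gives $|\kappa(x+\zeta)|\le Ce^{CL|\zeta|}/(1+L|x+\zeta|)$. Finally, $1+L|x|\le(1+L|x+\zeta|)e^{L|\zeta|}$.

### S.2. Proofs of the propositions

**Proof of Proposition 1.** For $\xi=(\theta,r,e)$ with $r\ge0$, $|e|=1$ and $\theta,\theta+re\in\mathbb B_2$, put

$$S_\xi=\int_0^1D\varphi(\theta+ure)e\,du .$$

These $\xi$ form a compact subset of a $2d$-dimensional manifold. Each $S_\xi$ is a nonzero function, by injectivity if $r>0$ and by (M2) if $r=0$. By compactness, a finite set of times resolves $\varphi$ for some $B$ provided no $S_\xi$ vanishes on all of it, and such a set exists.

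In the analytic case, a zero $t\in(0,1)$ of $S_\xi$ is a simple zero of some $\partial_t^jS_\xi$. By the implicit function theorem, all such pairs $(\xi,t)$ lie on countably many smooth graphs $t=\tau(\xi)$. The tuples of $2d+1$ zeros of a single $S_\xi$ therefore lie in countably many smooth images of $2d$-dimensional sets. Their union has measure zero. ∎

**Proof of Proposition 2.** For evaluations, the lower bound is (2.1). For averages, let $S=\{\varphi(\theta)-\varphi(\theta')\}/|\theta-\theta'|$ with $\theta,\theta'\in\mathbb B_{3/2}$, and let $r\le1/2$.

If $|\theta-\theta'|\ge r$, then $S$ has Lipschitz constant at most $2B/r$. Otherwise $S$ is uniformly within $Cr$ of the corresponding quotient for a step of length $r$ in the same direction. Optimizing over $r$ gives $|S(t)-S(t')|\le C|t-t'|^{1/2}$. Since $\sup|S|\ge c$ by (2.1), one of the $q$ averages has absolute value at least $c/2$ when $q$ is large.

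Cover $F(\mathbb B_{5/4})$ by boundedly many balls of small fixed radius, centered at points $F(\theta_a)$. The map $F_a=DF(\theta_a)^TF$ has a $C^s$ inverse near $\theta_a$, with uniform bounds. On the doubled ball put $\Psi_a(z)=F_a^{-1}(DF(\theta_a)^Tz)$. If $\theta\in\mathbb B_{3/2}$ and $F(\theta)$ lies in that ball, then $\theta$ is close to $\theta_a$, and so $\Psi_a(F(\theta))=\theta$.

Take $\Psi=\sum_a\chi_a\Psi_a$. Here the $\chi_a\ge0$ are smooth and supported in the doubled balls, with sum at most one everywhere and equal to one on $F(\mathbb B_{5/4})$. ∎

**Proof of Proposition 3.** We may assume that $\eta$ is small. The residual $r=\varphi-\tilde\varphi\circ g$ has bounded second derivatives. Taylor's formula and (F2) give $\|Dr\|\le C(\eta/u+u)$ for $0<u\le1$. Hence $\|Dr\|\le C\sqrt\eta$.

Write $\tilde D=D\tilde\varphi(g)$, so that $\tilde D^*\tilde D=I$, and put $g_1=g+\tilde D^*r$. Then $|g_1-g|\le\eta$ and

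$$Dg_1=Dg+\tilde D^*Dr+O(\eta)=\tilde D^*D\varphi+O(\eta).$$

The projection $\mathsf N=I-\tilde D\tilde D^*$ annihilates $D(\tilde\varphi\circ g)$. Therefore

$$I-(\tilde D^*D\varphi)^T(\tilde D^*D\varphi)=D\varphi^*\mathsf N\,D\varphi=Dr^*\mathsf N\,Dr=O(\eta).$$

All singular values of $Dg_1$ are thus $1+O(\eta)$. The conclusion now follows as in [9], and we recall the argument.

Suppose $B(\theta,u)\subset\Theta$. Lifting segments gives a branch of $g_1^{-1}$ on $B(g_1(\theta),u/2)$ with Lipschitz constant $1+C\eta$. So $g_1$ changes distances in $B(\theta,u/4)$ by factors $1+O(\eta)$, and inner products of differences by $O(\eta u^2)$. Testing against $d$ orthogonal radii shows that $g_1$ is within $C\eta u$ of a rigid motion on this ball.

Fix $B(\theta_c,u_0)\subset\Theta$ with $u_0\ge c$. For $\theta\in\Theta$, consider the balls

$$B\big(\theta+\tau^j(\theta_c-\theta),\ \tau^ju_0\big)\subset\Theta,\qquad j\ge0,$$

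and their rigid motions $R_j$. Choose the constant $\tau<1$ so that consecutive quarter-balls overlap in a ball of radius $c\tau^j$. On the overlap, $|R_{j+1}-R_j|\le C\eta\tau^j$. The same bound holds at $\theta$, whose distance from the overlap is $O(\tau^j)$. Since $R_j\theta\to g_1(\theta)$, summation gives $|g_1(\theta)-R_0\theta|\le C\eta$. The motion $R_0$ does not depend on $\theta$. ∎

### S.3. Proofs of Theorem 1 and Corollary 1

The map $g=\hat\psi\circ\varphi$ has $s$ derivatives bounded by $C$. We shall prove

$$\sup_\Theta\|\varphi-\tilde\varphi\circ g\|=O_p(h^s),\tag{S.1}$$

$$(\hat\mu,\hat S)=\int(g,gg^T)f\,d\theta+O_p(h^s+n^{-1/2}).\tag{S.2}$$

Proposition 3 then gives $\sup_\Theta|g-R|=O_p(h^s)$, and Theorem 1 follows because $\hat\varphi$ is Lipschitz.

Corollary 1 follows from Theorem 1 and the usual perturbation bound for a simple eigenpair of a symmetric matrix. Note that $\lambda_d\ge c$ by (M4) and (F2).

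#### The case $m<\log n$

*Step 1: generating functions.* Let $M(x)=\mathrm Ee^{x\varepsilon}$ and

$$H(u,t)=\mathrm E(e^{u\cdot\mathbf Y}\mid\mathbf T=t)=G(u,t)\prod_jM(u_j).$$

Choose $\mathcal D$ so small that, on $4\mathcal D$, both $H$ and $M$ are within $1/2$ of one and $\mathrm E(|e^{u\cdot\mathbf Y}|^2\mid\mathbf T)\le C$.

The function $H$ is Lipschitz in $t$, so $\hat H$ has bias $O(b)$. Its variance is at most $C/(nb^p)$. By Cauchy's formula, the same bound holds for the expected squared supremum over $2\mathcal D$ of the centered error in one cube. Summing over the $b^{-p}$ cubes gives

$$\sup_{2\mathcal D\times[0,1]^p}|\hat H-H|=O_p(b+n^{-1/2}b^{-p})=O_p(b).$$

The first derivatives in $u$ obey the same bound on $\mathcal D$.

At $t=0$ and $u=(y,0,\dots,0)$,

$$(\partial_{u_1}-\partial_{u_2})H=\mathrm E\big[(\varepsilon_1-\varepsilon_2)e^{y(X(0)+\varepsilon_1)}\big]=H\,M'(y)/M(y).$$

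Hence $\hat M-M$ and $\hat G-G$ are uniformly $O_p(b)$. The true model is a candidate in the fit, so $\sup|\tilde G-G|=O_p(b)$ as well.

*Step 2: polynomials.* By Cauchy's estimate, mixed moments of order $j$ under the true and fitted models differ by at most $j!\,C^j\sup|\tilde G-G|$.

Let $Q$ have degree at most $CL$ and be bounded by $C$ on $[-B,B]^p$. Write $\tilde{\mathrm E}$ for expectation under the fitted model. By (F1),

$$|(\mathrm E-\tilde{\mathrm E})Q(X(t_1),\dots,X(t_p))|\le L^{CL}O_p(b),$$

simultaneously for all such $Q$ and all $t$. For large $C_1$, we have $L^{CL}b\le n^{-c}$. Thus, with probability tending to one,

$$|(\mathrm E-\tilde{\mathrm E})Q(X(t_1),\dots,X(t_p))|\le h^{d+2s}\quad\text{for all such }Q\text{ and }t.\tag{S.3}$$

We work on this event.

*Step 3: comparing the manifolds.* Fix $\theta_0\in\Theta$ and $t\in[0,1]$, and put $z_0=\tilde\Lambda\varphi(\theta_0)$. Let $P$ be the Taylor polynomial of degree $s-1$, at $z_0$, of $z\mapsto\tilde\varphi(\tilde\Psi(z))(t)$. Consider the nonnegative quantity

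$$w(\tilde\Lambda X-z_0)\,\{X(t)-P(\tilde\Lambda X)\}^2 .$$

It is a polynomial in the values of $X$ at the $k$ fitted resolving points and at $t$. This is where $k+1$ measurements are needed.

Under the fitted model, $|X(t)-P(\tilde\Lambda X)|\le C|\tilde\Lambda X-z_0|^s$. By (F3) and (F4), the fitted expectation is at most $Ch^{d+2s}$. By (S.3), so is the true expectation.

Put $r(\theta)=\varphi(\theta)(t)-P(\tilde\Lambda\varphi(\theta))$. The weight is at least $c$ when $|\theta-\theta_0|\le h/B$. By (F2), the mean of $r^2$ over some ball of radius $ch$ inside $B(\theta_0,h)$ is therefore at most $Ch^{2s}$.

On $B(\theta_0,h)$, the function $r$ is within $Ch^s$ of a polynomial of degree $s-1$. After rescaling by $h$, equivalence of norms on such polynomials gives $|r(\theta_0)|\le Ch^s$. Since

$$r(\theta_0)=\varphi(\theta_0)(t)-\tilde\varphi(g(\theta_0))(t),$$

this proves (S.1). The argument does not require the fitted points to resolve the true manifold.

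Finally, approximate $(\tilde\Psi,\tilde\Psi\tilde\Psi^T)$ within $Ch^s$ by a polynomial of degree $L$ and apply (S.3). The fitted expectation of this map at $\tilde\Lambda X$ is $(\hat\mu,\hat S)$, which proves (S.2).

#### The case $m\ge\log n$

We have $\ell\le C\log n$ and $L^2/m\le\ell/C_1^2$. In particular $L\le Cm/C_1$, so all polynomials used have degree at most $m_1$ when $C_1$ is large.

Write $\mathcal E=e^{CL^2/m}$. The constant in this exponent may increase finitely many times, but does not depend on $C_1$. With $x=1/(mh_0^2)$,

$$\mathcal E\le(e+x)^{C/C_1^2},\qquad \frac{h_0}h\le\frac{\min\{1,\sqrt{\ell/x}\}}{C_1}\le\frac C{C_1}(e+x)^{-1/4}.$$

For large $C_1$, it follows that

$$\mathcal E\,h_0/h\le C/C_1,\qquad\mathcal E\le\sqrt n.\tag{S.4}$$

*Step 1: U-statistics.* Let $Q$ have values in a Hilbert space, and suppose $\|Q(Z_i+\zeta)\|\le\mathsf Ke^{CL|\zeta|}$ for all $\zeta\in\mathbb C^q$. Cauchy's estimate with radius $r/L$ and polarization give $\|D^rQ(Z_i)\|\le\mathsf K(CL)^r$.

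Expanding at $Z_i$ expresses $U_i[Q]-Q(Z_i)$ as the sum over $r\ge1$ of the averages of

$$D^rQ(Z_i)[V_{ij_1}-Z_i,\dots,V_{ij_r}-Z_i]/r!$$

over subsets $\{j_1,\dots,j_r\}$. Given $X_i$, the terms for different subsets are orthogonal. Also $\mathrm E(|V_{ij}|^2\mid X_i)\le C$ and $r!\binom{m_1}r\ge(m_1/e)^r$. Hence

$$\mathrm E\big(\|U_i[Q]-Q(Z_i)\|^2\mid X_i\big)\le\mathsf K^2\sum_{r\ge1}\frac{(CL^2/m)^r}{r!}\le C\mathsf K^2\frac{L^2}m\,\mathcal E.\tag{S.5}$$

The coefficients of $Q$ may depend on $X_i$.

Given $X_i$, the function $W_i$ is independent of these statistics. It has mean $\Pi X_i$ and satisfies $\mathrm E(\|W_i-\Pi X_i\|^2\mid X_i)\le CJ/m$. By (M1), $\|\varphi(\theta)-\Pi\varphi(\theta)\|\le Ch^s$ for every $\theta$.

*Step 2: the matrices $A=h^{-d}\mathrm E[w_z\pi_z\pi_z^T]$.* We need two facts.

(a) *For each $\theta_0\in\Theta$, some pair $(z,I)$ with $|F(\theta_0)-z|_\infty\le h$ has $\lambda_{\min}(A)\ge2c_1$.*

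Take a nearest grid point $z$. By the Cauchy–Binet formula, some $DF_I(\theta_0)$ has smallest singular value at least $c$. By (F2), the image of $\Theta\cap B(\theta_0,h/B)$ under $\theta\mapsto(F(\theta)-z)_I/h$ contains a ball of radius $c$ in $[-2,2]^d$. On this part of $\Theta$, we have $w_z\ge c$. A change of variables and equivalence of norms on polynomials prove the claim and determine $c_1$.

(b) *If $\lambda_{\min}(A)\ge c_1/2$, there is an $L^2$-valued polynomial $P$ on $\mathbb R^d$, of degree less than $s$ and with bounded coefficients, such that*

$$\|\varphi(\theta)-P(F_I(\theta))\|\le C|F(\theta)-z|^s,\qquad\theta\in\Theta.\tag{S.6}$$

*Moreover, $\Pi P(z_I+hv)$ is within $Ch^s$ of $\varphi(\mathbb B_{5/4})$ for all $v\in[-1,1]^d$.*

Since $h^{-d}\mathrm Ew_z\ge c_1/2$, (F3) and (F4) give $\theta_z\in\Theta$ with $|F(\theta_z)-z|\le Ch$. For a unit vector $e$, the function $e^T\{Z_I-F_I(\theta_z)\}/h$ is a linear combination of the entries of $\pi_z$, with coefficient norm at least one.

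With $\omega$ as in (F3), we have $|\vartheta-\theta_z|\le Ch\omega$. The function is therefore bounded in absolute value by $C(|e^TDF_I(\theta_z)|\,\omega+h\omega^2)$. Taking weighted second moments gives

$$c_1/2\le C\big(|e^TDF_I(\theta_z)|^2+h^2\big).$$

So $F_I$ has a $C^s$ inverse on a neighborhood of $\theta_z$ of fixed size in $\mathbb B_{5/4}$. Let $P$ be the Taylor polynomial of degree $s-1$ of $\varphi\circ F_I^{-1}$ at $z_I$. Taylor's formula gives (S.6) near $\theta_z$, and elsewhere its right side is bounded below. The last claim follows from Taylor's formula and the bound on $\varphi-\Pi\varphi$.

*Step 3: one block.* By (F3), (F4) and (S.5),

$$\mathrm E\|\hat A-A\|^2\le\frac{C\mathcal E}{n'h^d}\le C\mathcal E(h_0/h)^d\le C/C_1 .$$

In case (b), define $\mathbf a$ by $\pi(v)^T\mathbf a=\Pi P(z_I+hv)$. Put $Q_i(Z)=w_z\pi_z\,\Pi\{X_i-P(Z_I)\}$. By linearity of $U_i$,

$$\hat{\mathbf b}-\hat A\mathbf a=\frac1{n'h^d}\sum_i\Big\{Q_i(Z_i)+\big(U_i[Q_i]-Q_i(Z_i)\big)+U_i[w_z\pi_z](W_i-\Pi X_i)\Big\}.$$

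Write $\omega_i=1+|Z_i-z|/h$ and $j=2N-2s+1>d$. By (S.6), $\|Q_i(Z_i)\|\le Ch^s\omega_i^{-j}$. By (F3), the first term contributes at most $Ch^s$ in expected norm.

Next, $\|P((Z_i+\zeta)_I)-P((Z_i)_I)\|\le Che^{CL|\zeta|}$. Together with (S.6) and (F4), this gives

$$\|Q_i(Z_i+\zeta)\|\le Ch\,\omega_i^{-j}e^{CL|\zeta|}.$$

The factor $h^2$ thus cancels the factor $L^2$ in (S.5). Given $X_i$, the second and third terms are centered, with second moments at most $C\mathcal E\omega_i^{-2j}/m$ and $C\mathcal EJ\omega_i^{-2j}/m$. Their total contribution has mean square at most

$$\frac{C\mathcal EJ}{n'mh^d}\le Ch^{2s}\,\mathcal E\,(h_0/h)^\gamma\le Ch^{2s},$$

by (S.4).

Call a block *good* if $\|\hat A-A\|\le c_1/4$ and, in case (b), also $\|\hat{\mathbf b}-\hat A\mathbf a\|\le Ch^s$. For suitable constants, Markov's inequality shows that a block is good with probability at least $9/10$.

*Step 4: patches and the global map.* There are at most $Cn^{q/d}$ pairs $(z,I)$. By Hoeffding's inequality, with probability tending to one, every pair has a majority of good blocks.

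On this event, all pairs in (a) are accepted. Every accepted pair has $\lambda_{\min}(A)\ge3c_1/4$, so (b) applies to it. Its good blocks satisfy $\|\hat A^{-1}\hat{\mathbf b}-\mathbf a\|\le Ch^s$. Any two majorities intersect, so $\|\hat{\mathbf a}-\mathbf a\|\le3Ch^s$.

By (b), every patch point is within $Ch^s$ of $\varphi(\mathbb B_{5/4})$. By the choice of $\tilde\varphi$, it is then also within $Ch^s$ of $\tilde\varphi(\mathbb B_{5/4})$. By (a) and (S.6), each $\varphi(\theta)$ with $\theta\in\Theta$ is within $Ch^s$ of a patch point.

Hence $\|\varphi(\theta)-\tilde\varphi(\theta')\|\le Ch^s$ for some $\theta'\in\mathbb B_{5/4}$. The map $\hat\psi$ is Lipschitz on $L^2$ and sends $\tilde\varphi(\theta')$ to $\theta'$. Thus $|g(\theta)-\theta'|\le Ch^s$, and (S.1) follows.

*Step 5: moments.* Condition on the first half of the curves. By Jackson's theorem, $(\hat\mu,\hat S)$ has bias $O(h^s)$ for the integral in (S.2).

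Telescoping Jackson approximations writes $Q$ as a sum of polynomials of degree at most $2^j$, where $2^j\le2L$, each bounded by $C2^{-js}$ on $[-2B,2B]^q$. Apply (F1) and (S.5) to each, with $2^j$ in place of $L$, and split the sum at $4^j=m$. This gives

$$\big(\mathrm E|U_i[Q]|^2\big)^{1/2}\le C\sum_j2^{-js}e^{C4^j/m}\le C+Cm^{-s/2}\mathcal E\le C+Ch^s\mathcal E .$$

In the last step, $m^{-s/2}=h^s(L^2/m)^{s/2}$, and the constant in $\mathcal E$ has been increased. Dividing by $\sqrt{n/2}$ and using (S.4) proves (S.2). ∎

### S.4. Proof of Theorem 2

It suffices to prove the bound for each of the four terms. We use two standard facts [19, Chapter 2]:

- Two parameter values cannot both be estimated to within less than half their distance, with probability close to one, if the total variation distance of the data laws is at most $1/2$.
- By Fano's inequality, the same holds for $M$ separated values whose Kullback–Leibler divergences are at most a sufficiently small multiple of $\log M$.

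*The term $n^{-1/2}$.* Take $\varphi(\theta)=\sum_l\theta_lu_l$ and densities proportional to $1\pm cn^{-1/2}\theta_1$ on $\mathbb B_1$. The manifold means differ by order $n^{-1/2}$, and the divergence of the samples is $O(c^2)$.

*The terms $n^{-s/d}$ and $(nm)^{-s/\gamma}$.* Use (5.3) with $\vartheta$ uniform on $\mathbb B_1$. The manifold mean is $\varphi_\nu(0)$, so changing $\nu$ to $\nu'$ moves it by order $h^s\|\nu-\nu'\|$.

First take $h=cn^{-1/d}$ and $\nu=\pm\nu_0$ for a fixed smooth $\nu_0$. The two samples coincide unless some $|\vartheta_i|\le h$, which has probability at most $c^d$.

Next take $h=c(nm)^{-1/\gamma}$ and $J=\lceil h^{-s/\beta}\rceil$. Let $\nu$ be a normalized signed sum of $J$ disjoint translates of a smooth bump of width $1/(2J)$. Then $\nu$ is bounded and has Hölder norm $O(J^\beta)=O(h^{-s})$, so (M1) holds.

The Varshamov–Gilbert lemma provides at least $2^{J/8}$ such functions, at mutual distances bounded below by a constant. Even when the $\vartheta_i$ are revealed, the divergences are at most $Cnmh^{d+2s}\le Cc^\gamma J$. Fano's inequality applies for small $c$.

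*The term $\underline\delta_{n,m}^s$ for $d\ge2$.* Use (5.4). Let $\vartheta$ be uniform on the product of the disc with center $(1/8,0)$ and radius $1/2$ and the cube $[-1/(2\sqrt d),1/(2\sqrt d)]^{d-2}$. The manifold means differ by $2L^{-s}$.

For one curve, condition on its observation times, on $v$ and on $\theta_3,\dots,\theta_d$. If $A(v)=0$, the two laws agree. Otherwise $\alpha$ is uniform on the circle.

Let $\mathcal N(\alpha,\phi)\in L^1(\mathbb R^m)$ be the Gaussian density of the measurements when the last entry of (5.4) is replaced by $A(v)e^{i\phi}$. Let $\mathcal N_j(\alpha)$ be its Fourier coefficients in $\phi$. The two models correspond to $\phi=L\alpha$ and $\phi=L\alpha+\pi$. Their densities therefore differ by

$$\frac1\pi\sum_{j\ \mathrm{odd}}\int_0^{2\pi}\mathcal N_j(\alpha)e^{ijL\alpha}\,d\alpha.\tag{S.7}$$

A Gaussian density with complex mean $a+ib$ has $L^1$ norm $e^{|b|^2/(2\sigma^2)}$. For fixed real $\phi$, the mean here is a trigonometric polynomial of degree two in $\alpha$ with bounded coefficients. Hence

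$$\|\mathcal N_j(\alpha\pm iu)\|_1\le\exp(Cm\sinh^22u).$$

Shift the contour by $iu\operatorname{sign}(j)$. If $Lu\ge1$, the $L^1$ norm of (S.7) is at most $C\exp(Cm\sinh^22u-Lu)$.

Choose $u>0$ with $m\sinh^22u=\log n$, and $L=\lceil C'\log n/u\rceil$ with $C'$ large. The norm is then at most $n^{-2}$, so the two samples are at total variation distance at most $1/n$. Finally, $1/L\asymp\underline\delta_{n,m}$.

*The term $\underline\delta_{n,m}^s$ for $d=1$.* We may assume $m\le n^2$, since otherwise $n^{-s}$ is larger. Use (5.5) with $\vartheta$ uniform on $[-1,1]$, and take

$$u=\min\{1/K,\sqrt{\log n/m}\},\qquad L=\lceil C'\log n/u\rceil .$$

Again the means differ by $2L^{-s}$, and $1/L\asymp\underline\delta_{n,m}$.

In the strip $|\operatorname{Im}\theta|\le1/K$, we have $\operatorname{Re}\cosh K\theta\ge\frac12\cosh(K\operatorname{Re}\theta)$. Thus $|A|\le CL^{-s}$ and $|A'|\le CKL^{-s}$ there, and the first coordinate of (5.5) is analytic with bounded derivative. On $\operatorname{Re}\theta=\pm1$, we also have $|A|\le Ce^{-(\log n)^2/4}$.

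Define $\mathcal N_j(\theta)$ as before. For $|\operatorname{Im}\theta|\le u$, its norm is at most $e^{Cmu^2}\le n^C$. One integration by parts in $\phi$ also gives

$$\|\mathcal N_j(\theta)\|_1\le Cm|A(\theta)|\,n^C/|j| .$$

The densities differ by $\sum_{j\ \mathrm{odd}}\int_{-1}^1\mathcal N_j(\theta)e^{ijL\theta}\,d\theta$. Move each integral to $\operatorname{Im}\theta=u\operatorname{sign}(j)$. The horizontal parts total at most $Cn^Ce^{-Lu}$. The vertical parts total at most

$$Cmn^Ce^{-(\log n)^2/4}\sum_{j\ne0}j^{-2}.$$

The sum of the two is at most $n^{-2}$ for large $C'$ and $n$, and we conclude as before. ∎

### S.5. Proof of Theorem 3

Use (5.1), with $(\tau,y)$ uniform on $[\tau_-,\tau_+]\times[0,2\pi]^{d-1}$, where the interval covers all the segments. In isometric coordinates, the support is a parallelepiped and the density is bounded above and below. After a translation and a common rescaling of coordinates and function values, both models belong to $\mathcal P_k$ for large $B$.

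The mean of the arc-length coordinate varies continuously with $\tau_\pm$. It tends to $\pm\infty$ as the corresponding endpoint does. We can therefore choose $\tau_\pm$ so that it falls at a point where $A\ne0$. The two manifold means then differ.

Any $k$ times see at most $k$ coordinates. If they miss both real coordinates of $\pm Ae^{i\bar y}$, the two laws agree. Otherwise they miss one of the first $k$ coordinates, and we apply one of the following maps:

- If $x$ is missed, reflect each segment by $x\mapsto-x$.
- If $e_j$ is missed, exchange the segments that differ only in $e_j$.
- If $y_j$ is missed, add $\pi$ to $y_j$ modulo $2\pi$.

The first two maps are the identity off the segments. Each map preserves the law of $(\tau,y)$ and reverses the sign of $Ae^{i\bar y}$. It leaves $A_*e^{2i\bar y}$ and every other observed coordinate unchanged. The observed coordinates therefore have the same law under both models. ∎
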